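# SIZE-INDEPENDENT WELL-POSEDNESS OF LEXICOGRAPHIC COMBINATORIAL MINIMAX PROBLEMS WITH RANDOM DATA

Claude

*Autonomous unpublished manuscript*

In many routing, assignment and scheduling models a solution is judged by its worst element, and several such judgements are ranked by importance. Each later criterion chooses among the solutions that the earlier ones leave tied. Ties are sensitive to measurement and rounding. A tiny error in the first criterion may therefore lead to a solution whose second criterion is far from the optimal value.

This raises Hadamard's question: in which classes of problems do small errors in the data have a small effect on the answer? Emelichev and Gurevsky [1, 2] characterized five types of stability of the lexicographic minimax problem. Their criteria tell whether some positive error is harmless, but not how large it may be. Stability radii [3–5] and accuracy functions [6] measure this for a given instance. Guarantees that hold before the instance is known are available for a linear criterion with random costs. They include the isolation lemma [7, 8], its continuous form [9], and Friedlander's recent bounds on the stability radius [10]. These guarantees weaken as the problem grows.

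In this paper we show that for minimax criteria the size of the problem does not matter. Suppose that the weights are random, possibly dependent, with conditional densities on $(0,1)$ bounded above and away from zero. Then relative errors of size $\varepsilon$, chosen with full knowledge of the data, change the optimal vector by a factor exceeding $e^\eta$ with probability $O(n\log n\cdot\varepsilon/\eta)$, where $n\ge2$ is the number of criteria. This holds for every system of feasible solutions, with a constant depending only on the density bounds. The order of the bound is exact for $\eta\le1$. For independent identically distributed weights we also find all distributions for which the problem is well-posed uniformly in its size and structure.

We use the notation of [1]. Let $N_m=\{1,\dots,m\}$, and let $T$, $|T|\ge2$, be a system of nonempty subsets of $N_m$, called trajectories. A matrix $A=[a_{ij}]\in\mathbf R^{n\times m}$ defines the criteria

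$$f_i(t,A)=\max_{j\in t}a_{ij}\to\min_{t\in T},\qquad i\in N_n .$$

The lexicographic set $L^n(A)$ consists of the trajectories whose vector $(f_1,\dots,f_n)$ is lexicographically least. Denote this vector by $f^*(A)$. The bottleneck path, spanning tree, assignment and salesman problems on any graph are special cases.

Let $\Xi(\varepsilon)=\{B\in\mathbf R^{n\times m}:\max|b_{ij}|<\varepsilon\}$. The largest error caused by solving a perturbed problem in place of the true one is

$$\Delta(A,\varepsilon)=\max\{|f_i(t,A)-f_i^*(A)|:\ i\in N_n,\ B\in\Xi(\varepsilon),\ t\in L^n(A+B)\}.$$

In particular, $|f_i^*(A+B)-f_i^*(A)|\le\Delta(A,\varepsilon)+\varepsilon$ for all $B\in\Xi(\varepsilon)$.

Let $K\ge1$, and let $A$ be a random matrix with values in $(-\infty,0)^{n\times m}$ and a positive density there. We call $A$ *$K$-regular* if there are rates $\lambda_1,\dots,\lambda_m>0$ with the following property. For every entry $a_{ij}$ and all values of the other entries, the conditional distribution function $F$ of $a_{ij}$ satisfies

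$$\lambda_jz\le\ln F(x)-\ln F(x-z)\le K\lambda_jz,\qquad x\le0,\ z\ge0. \tag{1}$$

No independence is assumed. Put $\lambda(X)=\sum_{j\in X}\lambda_j$.

**Theorem 1.** *If $A$ is $K$-regular, then for all $n,m,T$ and $\varepsilon,\eta>0$,*

$$\mathbf P(\Delta(A,\varepsilon)>\eta)\le104\,K^3\,n\log_2(6n)\,\frac{\varepsilon}{\eta}.$$

Suppose that $C=[c_{ij}]$ has a density on $(0,1)^{n\times m}$ and that the conditional density of each entry, given the others, lies in $[\alpha,\beta]$, where $\alpha>0$. Then $[\ln c_{ij}]$ satisfies (1) with $\lambda_j=\alpha/\beta$ and $K=(\beta/\alpha)^2$. Hence Theorem 1 implies

**Corollary.** *For such a matrix $C$, the following holds with probability at least $1-104(\beta/\alpha)^6n\log_2(6n)\,\varepsilon/\eta$. For every $\tilde C$ with $e^{-\varepsilon}<\tilde c_{ij}/c_{ij}<e^{\varepsilon}$, every $t\in L^n(\tilde C)$ and every $i\in N_n$,*

$$e^{-\eta}\le f_i(t,C)/f_i^*(C)\le e^{\eta}.$$

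The next theorem is a quantitative form of strong quasi-stability in the sense of [1]. For equal rates it depends on the length of the trajectories, but not on $m$ or $|T|$.

**Theorem 2.** *If $A$ is $K$-regular, then with probability at least $1-26K^3n\varepsilon\max_{t\in T}\lambda(t)$ some trajectory belongs to $L^n(A+B)$ for all $B\in\Xi(\varepsilon)$.*

**Theorem 3.** *Let the $a_{ij}$ be logarithms of independent uniform variables on $(0,1)$, so that $K=\lambda_j=1$. There is an absolute constant $c>0$ such that for all $n\ge2$ and $\varepsilon>0$:*

*(a) for every $\eta\in(0,1]$ there is a system $T$ with $\mathbf P(\Delta(A,\varepsilon)>\eta)\ge c\min\{1,\ n\ln n\cdot\varepsilon/\eta\}$;*

*(b) for every integer $r\ge2$ there is a system $T$ of trajectories with at most $r$ elements such that, with probability at least $c\min\{1,nr\varepsilon\}$, some $B\in\Xi(\varepsilon)$ gives $L^n(A)\cap L^n(A+B)=\varnothing$.*

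**Theorem 4.** *Fix $n\ge2$. Let the $a_{ij}$ be independent, with a common distribution function $F$ not concentrated at one point. The following statements are equivalent:*

*(i) $\sup_{m,T}\mathbf P(\Delta(A,\varepsilon)>\eta)\to0$ as $\varepsilon\to0$, for every $\eta>0$;*

*(ii) $F(x)=1$ for some $x$, $F(x)>0$ for all $x$, and $\ln F$ is uniformly continuous on $\mathbf R$.*

By Theorem 3(b), the radii of all five types of stability from [1] can be arbitrarily small, with probability bounded away from zero. So Theorem 1 cannot be obtained from a bound on a stability radius. We do not claim that the power of $K$ is optimal.

Note also that the Corollary is false for linear criteria. Take independent uniform weights. Let $T$ consist of one set of $2k$ elements and all transversals of $3k$ disjoint pairs of other elements. The least first sum in each of the two families is $k+o(k)$ in probability. For fixed $\varepsilon$ and large $k$, a perturbation can therefore select either family. The corresponding second sums are $k+o(k)$ and $3k/2+o(k)$.

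The proofs rest on a balance. Near ties that affect the course of the optimization are frequent only when the surviving trajectories are fragile, and then the later criteria have little room to vary. The shift used in Lemma 4 follows the idea of Ta-Shma's injective proof of the isolation lemma [8]; a related translation argument appears in [10]. Those proofs shift a whole solution. Here at most one entry per criterion is shifted, and the shifting stops once the surviving set becomes fragile.

We now introduce the notation for the proofs. Put $W=[w_{ij}]=-A$, with rows $w_i$, and $g_i(t)=\min_{j\in t}w_{ij}$. Until the proof of Theorem 4, $A$ is $K$-regular. We disregard the null set of matrices $W$ with two equal entries in a row.

Call $X\subseteq N_m$ *admissible* if it contains a trajectory. An element $j$ of an admissible set $X$ is *essential* if $X\setminus\{j\}$ is not admissible. It is then essential in every admissible subset of $X$. For $w\in\mathbf R^m$ let

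$$v(X,w)=\max_{t\in T,\ t\subseteq X}\ \min_{j\in t}w_j ,$$

with $v(X,w)=0$ if $X$ is not admissible. Define

$$E_0=N_m,\qquad v_k=v(E_{k-1},w_k),\qquad E_k=\{j\in E_{k-1}:w_{kj}\ge v_k\}.$$

By induction, the trajectories optimal for the first $k$ criteria are exactly those contained in $E_k$. The element $j_k$ with $w_{kj_k}=v_k$ is essential in $E_k$.

Fix $\delta>0$. A real matrix $\tilde W$ is a *$\delta$-distortion* of $W$ if $w_{ij}>w_{il}+\delta$ always implies $\tilde w_{ij}>\tilde w_{il}$. Define $\tilde v_k$ and $\tilde E_k$ for it as above. Let $\Omega_\delta$ be the maximum of $|g_i(t)-v_i|$ over all $i$, all $\delta$-distortions and all trajectories $t\subseteq\tilde E_n$. For $B\in\Xi(\varepsilon)$ the matrix $W-B$ is a $2\varepsilon$-distortion, so $\Delta(A,\varepsilon)\le\Omega_{2\varepsilon}$.

All distortions are controlled by two sequences of sets, starting from $X_0=Y_0=N_m$. At step $k$ let $\theta_k=v(X_{k-1},w_k)$, let $p_k$ be the element with $w_{kp_k}=\theta_k$, and put

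$$X_k=\{p_k\}\cup\{j\in X_{k-1}:w_{kj}>\theta_k+\delta\},\qquad Y_k=\{j\in Y_{k-1}:w_{kj}\ge\theta_k-\delta\}.$$

Then $X_k\subseteq Y_k$, and $Y_k$ is admissible. The step is *clean* if $\theta_k>\delta$, $X_k$ is admissible, and $p_k$ is essential in $Y_k$. We stop after the first step $\kappa$ that is not clean. If all $n$ steps are clean, put $\kappa=\infty$.

**Lemma 1.** *For every $\delta$-distortion and every $k\in N_n$, we have $\tilde E_k\subseteq Y_k$ if $k\le\kappa$, and $X_k\subseteq\tilde E_k$ if $k<\kappa$.*

**Proof.** Let $k\le\kappa$ and assume $X_{k-1}\subseteq\tilde E_{k-1}\subseteq Y_{k-1}$. Take a trajectory $t\subseteq X_{k-1}$ with $g_k(t)=\theta_k$. If $w_{kl}<\theta_k-\delta$, then $\tilde w_{kl}<\min_{j\in t}\tilde w_{kj}\le\tilde v_k$. Hence $\tilde E_k\subseteq Y_k$.

If the step is clean, this inclusion forces $p_k\in\tilde E_k$. Every other $j\in X_k$ then satisfies $\tilde w_{kj}>\tilde w_{kp_k}\ge\tilde v_k$. ∎

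To measure fragility, take independent exponential variables $\xi_j$ with rates $\lambda_j$ and put

$$\varphi(X)=\mathbf E\,v(X,\xi),\qquad X^z=\{j\in X:\xi_j>z\}.$$

The function $\varphi$ is monotone under inclusion and positive exactly on admissible sets. Also, $v(X,\xi)>z$ if and only if $X^z$ is admissible. The next lemma collects standard facts about system lifetimes (cf. [11]).

**Lemma 2.** *Let $X$ be admissible and $y,z>0$.*

*(a) If $\varphi(X)\ge y$, the essential elements of $X$ have total rate at most $1/y$.*

*(b) $\varphi(X)\ge1/\lambda(t)$ for every trajectory $t\subseteq X$.*

*(c) If $\varphi(X)\ge y$, then $\mathbf P(\varphi(X^z)<y/2)\le2z/y$.*

*(d) $\mathbf P(v(X,\xi)>z)\le2^{1-z/(2\varphi(X))}$.*

**Proof.** The value $v(X,\xi)$ is at most the minimum of $\xi_j$ over the essential elements, and at least the minimum over $t$. This gives (a) and (b).

By lack of memory, given $X^z$, the variable $(v(X,\xi)-z)^+$ is distributed as $v(X^z,\xi')$, where $\xi'$ is an independent copy of $\xi$. Hence the nonnegative variable $\varphi(X)-\varphi(X^z)$ has mean at most $z$, and Markov's inequality gives (c).

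The same observation shows that $P(z)=\mathbf P(v(X,\xi)>z)$ satisfies $P(z+z')\le P(z)P(z')$. Since $P(2\varphi(X))\le1/2$, (d) follows. ∎

An *observation* is a measurable rule that assigns to $W$ a set $S$ of hidden positions and bounds $c_s\ge0$ with $w_s>c_s$ for $s\in S$. Its outcome consists of $S$, the bounds, and all entries outside $S$. We require that the outcome does not change when the hidden entries are replaced by any others exceeding the same bounds.

**Lemma 3.** *Given the outcome of an observation, there are independent exponential variables $\xi_s$, $s=(i,j)\in S$, with rates $\lambda_j$, such that*

$$\xi_s/K\le w_s-c_s\le\xi_s .$$

**Proof.** For a fixed $S$, the bounds are determined by the entries outside $S$, since any two regions of the form $\{w_s>c_s,\ s\in S\}$ intersect. By Fubini's theorem, conditioning on the outcome is therefore the same as conditioning on those entries and on the inequalities $w_s>c_s$.

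Reveal the hidden entries one at a time. Let $H(z)$ be the conditional probability that the next difference $w_s-c_s$ exceeds $z$. Averaging (1) over the other entries still hidden shows that $H$ is continuous and $e^{-K\lambda_jz}\le H(z)\le e^{-\lambda_jz}$. The variable $\xi_s=-\lambda_j^{-1}\ln H(w_s-c_s)$ is exponential with rate $\lambda_j$, is independent of the entries revealed earlier, and satisfies the stated inequalities. ∎

**Lemma 4.** *For every $y>0$,*

$$\mathbf P(\kappa\le n,\ \varphi(Y_\kappa)\ge y)\le13K^3n\delta/y .$$

**Proof.** Put $x=K^3n\delta/y$. We may assume that $x<1/13$ and $\varphi(N_m)\ge y$. Let $h=(K+1)\delta$ and $\gamma=nKh$, so that $K\gamma/y\le2x$. We construct an event $\Gamma$ of large probability and map it injectively, with little loss of measure, into the complement of the event in the lemma.

*Step 1: the event $\Gamma$.* For $\theta\ge0$ let $Z_k(\theta)=\{j\in E_{k-1}:w_{kj}\ge\theta\}$. This set is admissible exactly when $\theta\le v_k$. The admissible sets $Z_k(\theta)$ form a decreasing chain from $N_m$ to $E_n$.

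Let $\nu$ be the first $k$ with $\varphi(E_k)<y$. If there is none, put $\nu=n+1$ and $R=E_n$. If $\nu\le n$, let $\sigma$ be the largest $\theta$ with $\varphi(Z_\nu(\theta))\ge y$. Then $\sigma<v_\nu$, and $\sigma=w_{\nu l_0}$ for some $l_0\in E_{\nu-1}$. In this case put

$$R=Z_\nu(\sigma)\setminus\{l_0\}=\{j\in E_{\nu-1}:w_{\nu j}>\sigma\}.$$

This set is admissible, and $\varphi(R)<y$.

Hide the following positions:

- $(k,j)$ for $k<\nu$ and $j\in R\setminus\{j_k\}$, with bound $v_k$;
- $(\nu,j)$ for $j\in R$, with bound $\sigma$, if $\nu\le n$.

Changing these entries above their bounds does not affect $E_k,v_k,j_k$ for $k<\nu$, nor $\nu,\sigma,l_0,R$. So this is an observation.

Let $R'$ consist of those $j\in R$ whose hidden entries all exceed their bounds by more than $h$. Let $\Gamma$ be the event that $R'$ is admissible. Each column has at most $n$ hidden entries, so Lemma 3 gives

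$$\mathbf P(\text{not }\Gamma\mid\text{outcome})\le\mathbf P_\xi(R^\gamma\text{ is not admissible}), \tag{2}$$

where $\mathbf P_\xi$ is probability over $\xi$ only.

*Step 2: the probability of $\Gamma$.* If $l\in Z$ and $Z\setminus\{l\}$ is admissible, put

$$\psi_l(Z)=\mathbf P_\xi\Big((Z\setminus\{l\})^\gamma\text{ is not admissible},\ \ \varphi\big((Z\setminus\{l\})^{K\gamma}\cup\{l\}\big)\ge y/2\Big).$$

Otherwise put $\psi_l(Z)=0$. By Lemma 2(c), the right side of (2) is at most $2\gamma/y$ if $\nu=n+1$, and at most $2K\gamma/y+\psi_{l_0}(Z_\nu(\sigma))$ if $\nu\le n$. Therefore

$$1-\mathbf P(\Gamma)\le\frac{2K\gamma}{y}+\sum_{k\in N_n}\sum_{l\in N_m}\mathbf E\,\psi_l(Z_k(w_{kl})). \tag{3}$$

Fix all entries except $w_{kl}$. By (1), the conditional density of $w_{kl}$ at almost every $\theta$ is at most $K\lambda_l$ times the conditional probability that $w_{kl}\ge\theta$. On that event $Z_k(\theta)$ does not depend on $w_{kl}$. Hence

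$$\mathbf E\,\psi_l(Z_k(w_{kl}))\le K\lambda_l\int_0^\infty\mathbf E\,\psi_l(Z_k(\theta))\,d\theta . \tag{4}$$

Let $I(l,k,\theta)$ be the event that $Z_k(\theta)\setminus\{l\}$ is admissible, $Z_k(\theta+\gamma)\setminus\{l\}$ is not, and $\varphi(Z_k(\theta+\gamma))\ge y/2$.

For fixed $k$ and $\theta$, hide the entries of row $k$ in $Z=Z_k(\theta)$, with bound $\theta$. With the variables of Lemma 3, almost surely

$$Z^{K\gamma}\subseteq Z_k(\theta+\gamma)\subseteq Z^\gamma .$$

Suppose $\psi_l(Z)>0$. The event defining $\psi_l(Z)$, together with the independent event $\xi_l>K\gamma$, implies $I(l,k,\theta)$. In particular $l$ is essential in some set with $\varphi\ge y/2$, so $\lambda_l\le2/y$ by Lemma 2(a). Thus $\mathbf P(\xi_l>K\gamma)\ge e^{-4x}>1/2$, and

$$\mathbf E\,\psi_l(Z_k(\theta))\le2\,\mathbf P(I(l,k,\theta)). \tag{5}$$

Now fix $W$. Along the chain, an element becomes essential at most once. So for a given $l$, the event $I(l,k,\theta)$ holds for at most one $k$, and only for $\theta$ in an interval of length $\gamma$. Every $l$ for which it ever holds is essential in the smallest member of the chain with $\varphi\ge y/2$. By Lemma 2(a), these elements have total rate at most $2/y$. Consequently

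$$\sum_{k,l}\lambda_l\int_0^\infty\mathbf P(I(l,k,\theta))\,d\theta\le2\gamma/y .$$

Together with (3)–(5), this gives $1-\mathbf P(\Gamma)\le6K\gamma/y\le12x$.

*Step 3: the shift.* For a position $s=(k,j)$, let $G(z)$ be the conditional probability that $w_s>z$, given the other entries. Let $U_s$ replace $w_s$ by the number $w_s'$ with

$$G(w_s')=e^{-K\lambda_j\delta}G(w_s),$$

leaving the other entries fixed. The map $U_s$ is injective, and (1) gives $\delta\le w_s'-w_s\le K\delta$. The variable $G(w_s)$ is uniform on $(0,1)$ and independent of the other entries. Hence, for every Borel set $D$,

$$\mathbf P(U_sD)=e^{-K\lambda_j\delta}\,\mathbf P(D). \tag{6}$$

For $W\in\Gamma$ define

$$W^*=U_{(1,j_1)}\circ\dots\circ U_{(\nu-1,j_{\nu-1})}(W).$$

By (6), we may discard the null set on which $W^*$ has equal entries in a row. In the rest of the proof, $X_k,Y_k,\theta_k,p_k,\kappa$ refer to $W^*$, while $E_k,v_k,j_k,\nu,\sigma,R,R'$ refer to $W$.

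We claim that every step $k<\nu$ is clean and satisfies

$$p_k=j_k,\qquad v_k+\delta\le\theta_k\le v_k+K\delta,\qquad R'\subseteq X_k\subseteq Y_k\subseteq E_k. \tag{7}$$

Assume the inclusions for $k-1$. The set $R'$ is an admissible subset of $E_k$, so it contains $j_k$. Put $u=w^*_{kj_k}\in[v_k+\delta,v_k+K\delta]$. Every other $j\in R'$ has $w^*_{kj}>v_k+h\ge u+\delta$. Therefore

$$R'\subseteq\{j\in X_{k-1}:w^*_{kj}\ge u\}\subseteq E_k .$$

The middle set is thus admissible, and $j_k$ is essential in it. Hence $\theta_k=u>\delta$ and $p_k=j_k$. The same inequalities give $R'\subseteq X_k$ and $Y_k\subseteq E_k$. So the step is clean, and (7) holds.

If $\nu=n+1$, then $\kappa=\infty$. If $\nu\le n$, then $\kappa\ge\nu$, and $R'\subseteq X_{\nu-1}$ gives

$$\theta_\nu>\sigma+h. \tag{8}$$

It follows that $Y_\nu\subseteq R$, so $\varphi(Y_\nu)<y$. In both cases $W^*$ lies outside the event in the lemma.

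*Step 4: injectivity.* Suppose $W,W^\circ\in\Gamma$ have the same image, with $\nu\le\nu^\circ$. By (7), $j_k=p_k=j_k^\circ$ for $k<\nu$. Cancelling the common outer maps, we see that $W$ arises from $W^\circ$ by increasing one entry in each of the rows $\nu,\dots,\nu^\circ-1$.

Suppose $\nu<\nu^\circ$. Then $E^\circ_{\nu-1}=E_{\nu-1}$. By (7) for $W^\circ$ and (8) for $W$, we have $v^\circ_\nu\ge\theta_\nu-K\delta>\sigma$. Hence $E^\circ_\nu\subseteq R$ and $\varphi(E^\circ_\nu)<y$, which contradicts $\nu<\nu^\circ$. So $\nu=\nu^\circ$ and $W=W^\circ$.

Finally, $\lambda_{j_k}\le1/y$ for $k<\nu$, by Lemma 2(a). Partition $\Gamma$ according to $(\nu,j_1,\dots,j_{\nu-1})$ and apply (6) to each part. The images of the parts are disjoint, so their union has probability at least

$$e^{-Kn\delta/y}\,\mathbf P(\Gamma)\ge(1-x)(1-12x)\ge1-13x .\qquad∎$$

**Proof of Theorem 1.** It suffices to show that

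$$\mathbf P(\Omega_\delta>\eta)\le52K^3n\log_2(6n)\,\delta/\eta. \tag{9}$$

We may assume $\eta\ge4\delta$. Let $t\subseteq\tilde E_n$ for some $\delta$-distortion. By Lemma 1:

- if $i<\kappa$, then $p_i\in t\subseteq Y_i$, so $\theta_i-\delta\le g_i(t)\le\theta_i$;
- if $i=\kappa$, then $\theta_i-\delta\le g_i(t)\le\theta_i+\delta+\zeta_i$, where $\zeta_\kappa=(v(Y_\kappa,w_\kappa)-\theta_\kappa-\delta)^+$;
- if $i>\kappa$, then $0<g_i(t)\le\zeta_i$, where $\zeta_i=v(Y_\kappa,w_i)$.

The same bounds hold for $v_i$, since $W$ is a distortion of itself. Thus $\Omega_\delta>\eta$ requires $\kappa\le n$ and $\zeta_i>\eta/2$ for some $i\ge\kappa$.

When $\kappa\le n$, hide the entries $w_{\kappa j}>\theta_\kappa+\delta$, $j\in Y_\kappa$, with bound $\theta_\kappa+\delta$, and hide all later rows, with bound $0$. When $\kappa=\infty$, hide nothing. This is an observation, and its outcome determines $\kappa$ and $Y_\kappa$.

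By Lemma 3, given the outcome, each $\zeta_i$ is stochastically at most $v(Y_\kappa,\xi)$. By Lemma 2(d), the conditional probability that $\Omega_\delta>\eta$ is at most $\chi(1/\varphi(Y_\kappa))$, where

$$\chi(u)=\min\{1,\ 2n\cdot2^{-\eta u/4}\}.$$

Lemma 4 states that $\mathbf P(\kappa\le n,\ 1/\varphi(Y_\kappa)\le u)\le13K^3n\delta u$. Since $\chi$ decreases to zero,

$$\mathbf P(\Omega_\delta>\eta)\le13K^3n\delta\int_0^\infty u\,(-\chi'(u))\,du=13K^3n\delta\int_0^\infty\chi(u)\,du=13K^3n\delta\cdot\frac4\eta\log_2(2en).$$

This gives (9). Now take $\delta=2\varepsilon$. ∎

**Proof of Theorem 2.** Take $\delta=2\varepsilon$ and $y=1/\max_t\lambda(t)$. By Lemma 2(b), $\varphi(Y_\kappa)\ge y$ whenever $\kappa\le n$. So Lemma 4 gives $\mathbf P(\kappa\le n)\le26K^3n\varepsilon/y$. If $\kappa=\infty$, then $X_n$ contains a trajectory, and by Lemma 1 this trajectory is optimal for every $\delta$-distortion. ∎

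**Proof of Theorem 3.** Take $s=\lceil\ln n/(2\eta)\rceil$ for (a) and $s=\lfloor r/2\rfloor$ for (b). Let $C_0,C_1,\dots$ be disjoint sets of $s$ elements, and put $u_{ij}=s\min_{l\in C_j}w_{il}$. These variables are independent and exponential with rate 1.

If $n<20$, let $T=\{C_1,C_2\}$. With probability $1-e^{-s\varepsilon}$ we have $|u_{11}-u_{12}|<s\varepsilon$. A perturbation can then replace the unique optimum by the other trajectory. In case (a), independently, $|u_{21}-u_{22}|>s\eta$ with probability $e^{-s\eta}\ge1/(e\sqrt{20})$. Both claims follow.

If $n\ge20$, put $k=\lfloor n/20\rfloor$, $M=\lceil e^{2k+2}\rceil$ and $T=\{C_0\cup C_j:j\in N_M\}$. Say that $j$ *passes* row $i$ if $u_{ij}>u_{i0}$. Criterion $i$ keeps the current candidates that pass row $i$. If none passes, it keeps exactly one.

Let $J$ be the set of indices passing the first $k$ rows. With probability at least $1/2$ we have $u_{10}+\dots+u_{k0}\le2k$. Given such values, $|J|$ is binomial with mean at least $e^2$, and Chebyshev's inequality gives $|J|\ge2$ with probability above $0.8$. The probability that some index passes the first $10k$ rows is at most $M2^{-10k}<0.1$. Hence, with probability at least $0.3$, we have $|J|\ge2$ and no index passes the first $10k$ rows.

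On this event, rows $k+1,\dots,10k$ select a single index $j^*$ from $J$. Starting from $J\setminus\{j^*\}$, they would select a single index $j'$.

Condition on $J$, on $u_{10},\dots,u_{k0}$ and on rows $k+1,\dots,10k$. The differences $u_{ij^*}-u_{i0}$, $i\le k$, are then independent and exponential with rate 1. With probability $1-e^{-ks\varepsilon}$, one of them is below $s\varepsilon$. Changing that row on $C_{j^*}$ by less than $\varepsilon$ removes $j^*$ from $J$ and makes $C_0\cup C_{j'}$ the only optimum. This proves (b).

For (a), at least $n/2$ rows remain, and they are independent of the above. In each of them, the event

$$u_{i0}>s\eta+1,\qquad u_{ij^*}>s\eta+1,\qquad u_{ij'}<1$$

has probability $e^{-2s\eta-2}(1-e^{-1})\ge1/(90n)$. If it occurs, the two optima differ by more than $\eta$ in criterion $i$. So

$$\mathbf P(\Delta(A,\varepsilon)>\eta)\ge0.3\,(1-e^{-ks\varepsilon})(1-e^{-1/180}).$$

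Since $ks\ge n\ln n/(80\eta)$, this proves (a). ∎

Theorem 4 allows gaps in the support of $F$. To handle them we show that the later optimal values cannot concentrate at a positive point.

**Lemma 5.** *Let the $w_{ij}$ be independent and exponential with rate 1. For $2\le i\le n$ and $y,z>0$,*

$$\mathbf P(y<v_i\le y+z)\le8\sqrt{nz/y}.$$

**Proof.** Put $k=i-1$ and $\delta=z$. If $\kappa\le k$, then $v_i\le v(Y_\kappa,w_i)$ by Lemma 1. Row $i$ is independent of the first $k$ rows. So Lemma 4 and Markov's inequality give, for $x=\sqrt{13nzy}$,

$$\mathbf P(\kappa\le k,\ v_i>y)\le13nz/x+x/y\le8\sqrt{nz/y}.$$

It remains to show that $D=\{\kappa>k,\ v_i>y\}$ satisfies $\mathbf P(D)\le\mathbf P(v_i>y+z)$.

On $D$, Lemma 1 gives $v_k=\theta_k>z$ and $j_k=p_k$. Decrease $w_{kj_k}$ by $z$. The set $\{j\in E_{k-1}:w_{kj}\ge v_k-z\}$ lies between $E_k$ and $Y_k$, so $j_k$ is essential in it. Hence the new matrix has the same $j_k$, and its $k$-th optimal value is $v_k-z$. The map is therefore injective, and it multiplies probabilities by $e^z$. Its image lies in the event $D'$ that the set

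$$\{j\in E_k:\ w_{ij}>y\ \text{ and }\ (j=j_k\text{ or }w_{kj}>v_k+z)\}$$

is admissible.

Given $E_k$ and $j_k$, the elements of $E_k$ enter this set independently. The essential element $j_k$ enters with probability $e^{-y}$, and each other element with probability $e^{-y-z}$. Therefore $\mathbf P(D')=e^z\mathbf P(v_i>y+z)$. Since $e^z\mathbf P(D)\le\mathbf P(D')$, the lemma follows. ∎

**Proof of Theorem 4.** (ii) ⇒ (i). Now put $w_{ij}=-\ln F(a_{ij})$. These variables are independent and exponential with rate 1, so (9) and Lemma 5 apply to $W$. Let

$$\delta=\sup_x\big(\ln F(x+2\varepsilon)-\ln F(x)\big).$$

Then $\delta\to0$ as $\varepsilon\to0$. For $B\in\Xi(\varepsilon)$, the matrix $-(A+B)$ is a $\delta$-distortion of $W$.

Let $Q(w)=\min\{x:F(x)\ge e^{-w}\}$ for $w>0$. Almost surely $f_i(t,A)=Q(g_i(t))$ for all $i$ and $t$. The function $Q$ is monotone. It is bounded on bounded sets, because $F$ reaches 1.

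The error in the first criterion is always below $2\varepsilon$. For $i\ge2$ we have $v_i\le w_{ij_1}$, so $\mathbf P(v_i>M)\le e^{-M}$ for every $M>0$.

In $(0,M]$ there are finitely many points $y_1,\dots,y_q$ at which $Q$ jumps by at least $\eta$. By compactness, the following holds for all sufficiently small $z$: if $0<v\le M$ and the oscillation of $Q$ on $[v-z,v+z]\cap(0,\infty)$ exceeds $\eta$, then this interval contains some $y_l$. For such $z$ and for $2\varepsilon\le\eta$,

$$\mathbf P(\Delta(A,\varepsilon)>\eta)\le ne^{-M}+\sum_{i=2}^n\sum_{l=1}^q\mathbf P(|v_i-y_l|\le z)+\mathbf P(\Omega_\delta>z).$$

Choose first $M$, then $z$, then $\varepsilon$. By Lemma 5 and (9), all three terms can be made arbitrarily small, uniformly in $m$ and $T$.

(i) ⇒ (ii). Suppose that $F$ vanishes somewhere or that $\ln F$ is not uniformly continuous. Then there is $q\in(0,1)$ such that for every $\varepsilon>0$ some $x$ satisfies $p=F(x+\varepsilon)>0$ and $F(x)\le qp$.

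Let $T$ consist of $m=2\lceil1/p\rceil$ singletons. With probability at least $(1-qp)^m\ge(1-q)^4$, every entry of the first row exceeds $x$. Given this, with probability at least $(1-e^{q-1})^2$ each half of the row has an entry in $(x,x+\varepsilon]$. Either of two such entries can be made the unique minimum of the row by a perturbation from $\Xi(\varepsilon)$.

Since $F$ is not concentrated at a point, there is $\eta>0$ such that the second-row entries in these two columns differ by more than $2\eta$ with a fixed positive probability. Hence $\mathbf P(\Delta(A,\varepsilon)>\eta)$ has a positive lower bound independent of $\varepsilon$, contrary to (i).

So $F$ is positive and $\ln F$ is uniformly continuous. Suppose that $F<1$ everywhere. Choose $p\in(0,1)$ for which the equation $F(x_0)=p$ has a unique solution. Take disjoint sets $X$ and $X'$ of sizes $N$ and $N'$. Let $T$ consist of all $\lceil pN\rceil$-subsets of $X$ and all $\lceil pN'\rceil$-subsets of $X'$.

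Almost surely the first criterion has unique minimizers $t$ and $t'$ in the two families. Both minima tend to $x_0$ in probability as $N,N'\to\infty$. When they differ by less than $\varepsilon$, adding a suitable constant to the first row on $X$ makes either $t$ or $t'$ the only optimum.

The values $f_2(t,A)$ and $f_2(t',A)$ are maxima of $\lceil pN\rceil$ and $\lceil pN'\rceil$ independent variables that are unbounded above. For $N'$ much larger than $N$, they differ by more than 2 with probability close to 1. Thus $\sup_{m,T}\mathbf P(\Delta(A,\varepsilon)>1)=1$ for every $\varepsilon>0$, again contrary to (i). ∎

**Literature**

1. V. Emelichev, E. Gurevsky. Postoptimal analysis of lexicographic combinatorial minimax problems. Belarusian State University, Minsk.
2. E.E. Gurevskii, V.A. Emelichev. On five types of stability of the lexicographic variant of the combinatorial bottleneck problem // Discrete Mathematics and Applications. 2009. V. 19. N 4. PP. 337–348.
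3. Yu.N. Sotskov, V.K. Leontev, E.N. Gordeev. Some concepts of stability analysis in combinatorial optimization // Discrete Applied Mathematics. 1995. V. 58. N 2. PP. 169–190.
4. N. Chakravarti, A.P.M. Wagelmans. Calculation of stability radii for combinatorial optimization problems // Operations Research Letters. 1998. V. 23. PP. 1–7.
5. V.A. Emelichev, V.N. Krichko. A formula for the stability radius of a vector $l_\infty$-extremal trajectory problem // Discrete Mathematics and Applications. 2004. V. 14. N 1. PP. 33–39.
6. M. Libura, Yu. Nikulin. Stability and accuracy functions in multicriteria combinatorial optimization problem with Σ-MINMAX and Σ-MINMIN partial criteria // Control and Cybernetics. 2004. V. 33. N 3. PP. 511–524.
7. K. Mulmuley, U.V. Vazirani, V.V. Vazirani. Matching is as easy as matrix inversion // Combinatorica. 1987. V. 7. N 1. PP. 105–113.
8. N. Ta-Shma. A simple proof of the isolation lemma // Electronic Colloquium on Computational Complexity. 2015. TR15-080.
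9. R. Beier, B. Vöcking. Typical properties of winners and losers in discrete optimization // SIAM Journal on Computing. 2006. V. 35. N 4. PP. 855–881.
10. M.P. Friedlander. Smoothed analysis of stability radii over 0/1 polytopes // arXiv:2611.01584. 2026.
11. R.E. Barlow, F. Proschan. Statistical Theory of Reliability and Life Testing. Holt, Rinehart and Winston, New York (1975).
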